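\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\epsilon}{\varepsilon}

\title{Learnable equilibria of stochastic games with infinitely many
interacting agents and factors of i.i.d.\ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the game of De Santis and Marinelli, agents on $\Z^2$ interact through a stationary random network of friends and enemies that is unknown to them. We ask when a common strategy, which may depend on the law of the network and use unlimited memory, brings them to a pure Nash equilibrium with finitely many changes of action per agent. For networks of finite range, symmetric or not, this is possible if and only if some equilibrium is a factor of the network and of i.i.d.\ labels. The proof shows that every binary factor of i.i.d.\ on $\Z^2$ is, in law, the final state of a nearest-neighbor spin dynamics with memory, with fewer than six flips per site on average. When links may be dependent, finite range cannot be replaced by any rate of decay of their lengths. For symmetric networks, on the other hand, finite mean degree is enough to reach an equilibrium, by a strategy that also eliminates losses against arbitrary opponents.
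\end{abstract}

\section{Introduction}
This paper is concerned with the equilibria that an infinite population can learn from local observations. We work in the model of E.~De Santis and C.~Marinelli \cite{DM}, recalled in the next section. The main result is the characterization in Theorem \ref{thm:char}, which rests on Theorem \ref{thm:factor}. Theorems \ref{thm:hidden} and \ref{thm:sym} deal with interactions of unbounded range.

Each site of $\Z^2$ hosts an agent who repeatedly chooses one of two actions. She gains by agreeing with her friends and disagreeing with her enemies, but she does not know who they are. She sees only the sign of her own payoff and the actions taken in a finite window. It is shown in \cite{DM} that she can eventually stop losing, whatever the others do. The play need not settle down, however. Fixation is treated there for one strategy, symmetric interactions, and independent links whose probability decays like the ninth power of the distance. This leaves open what can be achieved by other strategies, and in particular what can be achieved without symmetry.

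From the point of view of game theory, our answer is as follows. Say that a game can be learned if there is a strategy which, when adopted by everybody, fixates at a pure Nash equilibrium. An equilibrium reached in this way is a measurable, translation-equivariant function of the network and of independent random labels, that is, a \emph{factor}. A general factor may depend on the whole network, while an agent who fixates sees a bounded region and moves finitely many times. Nevertheless, for networks of finite range every factor can be reached, so that a game can be learned exactly when it has a factor equilibrium (Theorem \ref{thm:char}). A question about all history-dependent strategies is thus reduced to a static one.

The condition is a real restriction. We give a nearest-neighbor game that has pure equilibria and cannot be learned. We also give a symmetric one in which no strategy fixates at a Pareto optimum. For that network, the inefficiency conjectured in \cite{DM} for a particular strategy is shared by all fixating strategies.

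If the agents are told their own links, the characterization holds for every range. If they are not, it fails as soon as the range is unbounded, however rare the long links are. For any prescribed rate of decay we construct a network of bounded degree, with dependent links, which has a factor equilibrium and cannot be learned (Theorem \ref{thm:hidden}). This network is asymmetric. Indeed every symmetric network of finite mean degree can be learned, by a strategy that retains the guarantee of \cite{DM} against arbitrary opponents (Theorem \ref{thm:sym}). No independence, mixing or condition on the lengths of the links is needed for this.

From the point of view of physics, Theorem \ref{thm:factor} identifies the frozen states of local Glauber-type dynamics with memory on $\Z^2$, started from independent spins. They are precisely the factors of i.i.d.\ processes. An example is the plus phase of the low-temperature Ising model (see O.~H\"aggstr\"om, J.~Jonasson and R.~Lyons \cite{HJL}). J.~van den Berg and J.~Steif \cite{BS} proved that this phase is not a \emph{finitary} factor. Fixating dynamics are therefore strictly more powerful than perfect simulation algorithms, in which each site must know when its value is final.

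Let us compare these results with earlier work. For finite games, S.~Hart and A.~Mas-Colell \cite{HM} found an uncoupled dynamics that converges almost surely to a pure equilibrium whenever there is one. Rules that use only realized payoffs were studied by H.~P.~Young \cite{Y} and Y.~Babichenko \cite{B}. In infinite systems, the known fixation results closest to ours come from the energy argument of S.~Nanda, C.~M.~Newman and D.~L.~Stein \cite{NNS}. I.~Benjamini et al.\ \cite{BCOTT} and C.~Conley and O.~Tamuz \cite{CT} use an energy argument under finite mean degree, for symmetric interactions and agents who know their neighbors. The new point in Theorem \ref{thm:sym} is the control of the energy injected by the mistakes of agents who do not.

Measurability as an obstruction to equilibrium goes back at least to R.~S.~Simon \cite{Si}; see also Z.~Hellman and Y.~J.~Levy \cite{HL} and, for networks of enemies, J.~Pelayo-G\'omez \cite{PG}. T.~Hutchcroft, O.~Rospuskova and O.~Tamuz \cite{HRT} relate the efficiency of coordination after a round of local communication to the geometry of the network. J.~Greb\'{\i}k and V.~Rozho\v{n} \cite{GR} connect distributed algorithms on grids with finitary factors. We know of no earlier description of general factors by a dynamics of bounded range in which every site acts finitely many times.

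Two ingredients of Theorem \ref{thm:factor} are borrowed. One-ended trees are a standard tool for constructing factors (see A.~Holroyd and Y.~Peres \cite{HP}), and the tree we use is the river network of A.~E.~Scheidegger \cite{Sc}. Using actions as messages is familiar in uncoupled learning (see S.~Hart and Y.~Mansour \cite{HMa}), as is coding by waiting times in distributed computing. The strategies of Theorems \ref{thm:factor} and \ref{thm:char} are protocols of this kind. They depend on the law of the network, use the time and unlimited memory, and do not protect an agent against deviations by others. Their purpose is to determine exactly what is possible in the model.

The paper is organized as follows. Section \ref{sec:model} sets up the model. In section \ref{sec:factor} we realize an arbitrary factor as a final state, and in section \ref{sec:char} we deduce the characterization and give the two examples. Section \ref{sec:hidden} contains the counterexample with unbounded range, and section \ref{sec:sym} treats symmetric networks. Section \ref{sec:dim} discusses other dimensions.

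\section{Model and problem formulation}\label{sec:model}
We write $O$ for the origin of $\Z^2$, $e_1,e_2$ for the unit vectors, and $|x|=|x_1|+|x_2|$. We set $\Lambda_r(x)=\{y:|y-x|\le r\}$ and $\Lambda_r=\Lambda_r(O)$. A configuration is an element $\sigma$ of $\{-1,+1\}^{\Z^2}$, and $\sigma(x)$ is called the action, or spin, of agent $x$.

A \emph{network} is a random function $j:\Z^2\times\Z^2\to\{-1,0,+1\}$ with translation-invariant law, such that $j(x,x)=0$, and $j(x,y)\ne0$ if and only if $j(y,x)\ne0$. In the latter case $x$ and $y$ are \emph{linked}. As in \cite{DM}, lattice neighbors are always linked, and the number $D_x$ of links of $x$ is finite. We denote by $\rho_x$ the length of the longest one. The network is \emph{symmetric} if $j(x,y)=j(y,x)$ for all $x,y$. It has \emph{finite range} $R$ if $\rho_O\le R$ a.s., where $R$ is a constant. No independence is assumed.

The reward of $x$ in the configuration $\sigma$ is
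\[
h_x(\sigma)=\sgn g_x(\sigma),\qquad g_x(\sigma)=\sigma(x)\sum_y j(x,y)\sigma(y),
\]
and she \emph{loses} if it equals $-1$. We call the sum over $y$ the \emph{field} at $x$. Flipping $\sigma(x)$ reverses $h_x$. Hence $\sigma$ is a pure Nash equilibrium, or simply an \emph{equilibrium}, if and only if $h_x(\sigma)\ge0$ for all $x$.

Each agent has a uniformly distributed initial spin, a Poisson clock of rate one, and an infinite sequence of private fair coins. These are independent, and are denoted together by $U_x$. The $U_x$ are i.i.d.\ and independent of $j$. When her clock rings, at time $t$ say, agent $x$ chooses $\sigma_t(x)$ and then receives $h_x(\sigma_t)$. Her spin is constant between rings.

A \emph{strategy} is a measurable rule for making this choice. It may use the time $t$, her coins, her earlier rings and rewards, and the spins $\sigma_s(y)$ for $s<t$ and $y$ in a \emph{window} $\Lambda_{r(s)}(x)$. She may increase the radius $r(s)$ as she goes, but its limit must be finite. Unless otherwise stated, all agents use the same strategy, each in coordinates centered at herself. A strategy is \emph{admissible} for a network if it determines the dynamics: almost surely, for every $t$, the updating rules have exactly one solution on $[0,t]$, and this solution is a measurable function of $(j,U)$.

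\begin{rmk}\label{rmk:harris}
Suppose that there are deterministic times $0=s_0<s_1<\cdots\to\infty$ and radii $r_i$ such that a decision taken in $[s_i,s_{i+1})$ depends on the trajectory after time $s_i$, directly or through rewards, only within distance $r_i$. Then the strategy is admissible. Indeed, in a short enough subinterval the sites that ring form finite clusters for the adjacency $|x-y|\le r_i$, and each cluster can be updated in chronological order. All the strategies we construct are of this kind.
\end{rmk}

Let $M_x$ be the total number of flips of $x$. An admissible strategy \emph{fixates} if $M_O<\infty$ a.s., and then we write $\sigma_\infty=\lim_t\sigma_t$. It \emph{learns} the game if, in addition, $\sigma_\infty$ is a.s.\ an equilibrium. In that case every agent loses finitely many times, which is the objective set in \cite{DM}. The problem is to decide for which networks such a strategy exists. The strategy may depend on the law of $j$, but not on its realization.

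Let $\xi=(\xi_x)_{x\in\Z^2}$ be a stationary field with values in a countable set, and let $V=(V_x)$ be i.i.d.\ uniform on $[0,1]$ and independent of $\xi$. By a \emph{factor} of $\xi$ we mean a random configuration of the form
\begin{equation}\label{eq:factor}
\eta(x)=F\big((\xi_{x+z},V_{x+z})_{z\in\Z^2}\big),\qquad x\in\Z^2,
\end{equation}
with $F$ measurable. For constant $\xi$ these are the binary factors of i.i.d. We identify a network with the field of its \emph{rows} $\xi_x=j(x,x+\cdot)$, which take countably many values. A \emph{factor equilibrium} is a factor of $j$ that is a.s.\ an equilibrium.

\begin{lemma}\label{lem:nec}
If an admissible strategy fixates, then $\sigma_\infty$ is a factor of $j$.
\end{lemma}
\begin{proof}
We may generate $U_x$ from a uniform variable $V_x$. Each $\sigma_t$ is a measurable function of $(j,U)$, which commutes with translations by uniqueness. Both properties pass to the limit.
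\end{proof}

\section{Strategies that fixate at a prescribed factor}\label{sec:factor}
In this section the rewards play no role. Instead, each agent $x$ is given a piece of private information $\xi_x$, where $\xi$ is independent of $U$.

\begin{thm}\label{thm:factor}
Let $\xi$ be a stationary field on $\Z^2$ with countably many values, let $\eta$ be a factor of $\xi$, and let $\epsilon_1,\epsilon_2,\ldots$ be positive numbers. Suppose that each agent $x$ is told $\xi_x$. Then there is a fixating strategy with window of radius one, which ignores rewards, such that $(\xi,\sigma_\infty)$ has the law of $(\xi,\eta)$ and
\[
\P(M_O>2n+3)\le\epsilon_n\qquad\text{for all }n\ge1.
\]
\end{thm}

With $\epsilon_n=2^{-n-2}$ we get $\E M_O\le 5+2\sum_n\epsilon_n<6$. Taking $\xi$ constant and using the argument of Lemma \ref{lem:nec}, we see that the laws of the final states of fixating nearest-neighbor dynamics that ignore rewards are exactly the laws of the binary factors of i.i.d.

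Before the proof we introduce the tree along which the information travels. Each site $x$ chooses a \emph{parent} $p(x)\in\{x+e_1,x+e_2\}$ by a fair coin. Set
\[
\T_v=\{x: p^k(x)=v\text{ for some }k\ge0\},\qquad
H(v)=\sup\{k: p^k(x)=v\text{ for some }x\}.
\]
The following facts are classical.

\begin{lemma}\label{lem:tree}
Almost surely, for every $v$, the set $\T_v$ is finite and $\T_{p^k(v)}\uparrow\Z^2$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The sites $x$ with $p^k(x)=v$ form an interval of an antidiagonal. If it has $m\ge1$ sites, the next interval consists of $m-1$ sites together with two possible end sites, each present independently with probability $1/2$. The size is therefore a lazy symmetric random walk absorbed at $0$, and $\T_v$ is finite. Similarly, the gap between two ancestral lines on a common antidiagonal is a lazy symmetric random walk until they meet. Hence any two sites have a common ancestor.
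\end{proof}

The idea is that data are sent up the tree once, and only corrections are sent down. Remote ancestors know enough to compute $\eta$ correctly on any given finite set. An agent has finitely many descendants, so she relays finitely many corrections.

\begin{proof}[Proof of Theorem \ref{thm:factor}]
\emph{Messages.} All the messages below, written in coordinates centered at the sender, belong to one countable set. Assign a meaning to each time interval $[k,k+1)$ in such a way that every message is the meaning of infinitely many intervals. We reserve the intervals with $k\equiv0\pmod 3$, which are \emph{blank}, and those with $k\equiv1\pmod3$, which mean ``ready'' and will be used in the next section.

To send a message, an agent flips at her next ring in an interval with that meaning. Her neighbors see the flip and read the message. To set her spin to a given value, she flips, if necessary, at her next ring in a blank interval. Each such task takes a finite time and at most one flip. Tasks are performed one at a time, in the order in which they arise.

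\smallskip\noindent
\emph{Labels.} A uniform variable does not fit in a message, so the digits of $V_x$ will be supplied by the ancestors of $x$. Each agent $v$ sets aside one coin for the choice of $p(v)$, and coins $b_v(z)\in\{0,1\}$ for $z\in\Z^2$. Put
\[
V_x=\sum_{k\ge0}2^{-k-1}\,b_{p^k(x)}\big(x-p^k(x)\big).
\]
Distinct pairs $(x,k)$ use distinct coins. Hence the $V_x$ are i.i.d.\ uniform and independent of $(\xi,p)$, and we may take $\eta$ to be given by (\ref{eq:factor}) with these labels.

The \emph{report} of $v$ lists, for every $k\ge0$ and every $x$ with $p^k(x)=v$, the position of $x$, the value $\xi_x$, and the first $k+1$ digits of $V_x$. It is finite, it reveals $H(v)$, and $v$ can compute it from the reports of her children.

\smallskip\noindent
\emph{Guesses.} By martingale convergence there are integers $r_1<r_2<\cdots$ and equivariant approximations $\eta_n$ of $\eta$ such that $\P(\eta_n(x)\ne\eta(x))\le2^{-n}$, and $\eta_n(x)$ depends only on $\xi_y$ and the first $r_n$ digits of $V_y$ for $y\in\Lambda_{r_n}(x)$. For $x\in\T_v$ let $G_v(x)=\eta_n(x)$, where $n$ is the largest index for which the report of $v$ contains all these data. If there is none, let $G_v(x)=1$. By Lemma \ref{lem:tree} and the Borel--Cantelli lemma, a.s.\ for every $x$,
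\begin{equation}\label{eq:guess}
G_{p^k(x)}(x)=\eta(x)\qquad\text{for all large }k.
\end{equation}
As $\T_O$ is finite, there is a least $K\ge0$ such that $G_{p^k(O)}=\eta$ on $\T_O$ for all $k>K$. Choose integers $0<a_1<a_2<\cdots$ with
\begin{equation}\label{eq:an}
\P\big(H(p^K(O))\ge a_n\big)\le\epsilon_n .
\end{equation}
The \emph{rank} of $v$ is the number of indices $n$ with $a_n\le H(v)$. Along an ancestral line it is nondecreasing and tends to infinity.

Define the \emph{proposal} $P_v:\T_v\to\{-1,+1\}$ by induction on $H(v)$. If $x\in\T_u$ for a child $u$ having the same rank as $v$, set $P_v(x)=P_u(x)$. Otherwise set $P_v(x)=G_v(x)$.

\smallskip\noindent
\emph{The strategy.} Agent $v$ acts as follows.
\begin{enumerate}
\item She announces which neighbor is her parent.
\item She waits for the announcements of $v-e_1$ and $v-e_2$, and for the reports and proposals of her children. She adopts $P_v$ as her first \emph{plan}, sends it together with her report in one message, and sets her spin to $P_v(v)$.
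\item Whenever her parent sends a plan, including the first one, whose restriction to $\T_v$ differs from her current plan, she adopts this restriction as her new plan. She sends it, and then sets her spin to its value at $v$.
\end{enumerate}
By induction on $H(v)$, the first two steps are completed in finite time.

\smallskip\noindent
\emph{The sequence of plans.} Give a first plan age $0$, and give the restriction of a plan of age $k$ the age $k+1$. Every plan has finite age. Indeed, the probability that $p^m(v),\ldots,p(v)$ ring in this order before time $t$ is at most $t^m/m!$, so no plan arrives from infinity.

We claim that, for every $m$ and $v$, the plans of $v$ of age at most $m$ are sent in finite time, precede all her other plans, and form the sequence
\[
P_v,\quad P_{p(v)}|_{\T_v},\quad\ldots,\quad P_{p^m(v)}|_{\T_v}
\]
with consecutive repetitions deleted. This is clear for $m=0$. The claim for $m+1$ and $v$ follows from the claim for $m$ and $p(v)$, by step 3. Thus the plans of $O$ are exactly the terms of $Q_k=P_{p^k(O)}|_{\T_O}$, $k\ge0$, with consecutive repetitions deleted.

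Call $k\ge1$ a \emph{jump} if $p^k(O)$ has larger rank than $p^{k-1}(O)$. If $k$ is not a jump, then $Q_k=Q_{k-1}$. If it is, then $Q_k=G_{p^k(O)}|_{\T_O}$. Suppose that $H(p^K(O))<a_n$, which is a.s.\ true for some $n$, and let $k^*$ be the first index for which $p^{k^*}(O)$ has rank at least $n$. Then $k^*$ is a jump and $k^*>K$, so that $Q_k=\eta|_{\T_O}$ for all $k\ge k^*$. There are at most $n$ jumps up to and including $k^*$. Hence $O$ has at most $n+1$ plans, and the last one is $\eta|_{\T_O}$.

It follows that $\sigma_\infty(O)=\eta(O)$ and $M_O\le1+2(n+1)$. By (\ref{eq:an}) and translation invariance, the theorem is proved.
\end{proof}

\begin{rmk}\label{rmk:delay}
The timing of the messages does not affect the sequence of plans. Each agent may therefore begin step 1 at any finite time, provided that she listens from time $0$ and that her earlier flips occur in blank or ``ready'' intervals.
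\end{rmk}

\section{Learnable games of finite range}\label{sec:char}
We return to agents who are told nothing about the realization of the network.

\begin{thm}\label{thm:char}
Let $j$ be a network on $\Z^2$ of finite range $R$. The game can be learned if and only if it has a factor equilibrium.

More precisely, the laws of $(j,\sigma_\infty)$ under admissible fixating strategies are exactly the laws of $(j,\eta)$ with $\eta$ a factor of $j$. Each of them is obtained by a strategy with window of radius $R$ for which $M_O$ has an exponential tail.
\end{thm}
\begin{proof}
One direction is Lemma \ref{lem:nec}. For the other we let every agent discover her row, and then apply Theorem \ref{thm:factor}.

Agent $x$ \emph{explores} until all the agents in $\Lambda_R(x)$, herself included, have sent ``ready''. While exploring, she chooses her spin by a fresh coin at each ring in a blank interval, and records the resulting pattern on $\Lambda_R(x)$ with its reward. When she has recorded all $2^{|\Lambda_R|}$ patterns, she sends ``ready''. At that point she knows her row, because for $y\in\Lambda_R(x)\setminus\{x\}$
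\[
j(x,y)=\sgn\sum_{\sigma\in\{-1,+1\}^{\Lambda_R(x)}}h_x(\sigma)\sigma(x)\sigma(y).
\]
To check this, pair the patterns that differ only at $y$. A pair contributes $\sgn(a+j(x,y))-\sgn(a-j(x,y))$, where $a$ is the field at $x$ due to the other sites, and $|a|\le1$ for at least one pair.

As long as $x$ is not ready, all agents in $\Lambda_R(x)$ are exploring. Consider a blank interval and a pattern that she has not recorded. With conditional probability bounded below by a positive constant depending only on $R$, every agent of $\Lambda_R(x)$ rings exactly once in the interval, $x$ rings last, and the coins produce that pattern. Blank and ``ready'' intervals recur periodically. Therefore the time at which $x$ is ready has an exponential tail. So do the time at which she stops exploring and the number of her rings until then.

When she stops exploring, she starts the strategy of Theorem \ref{thm:factor}, with her row as $\xi_x$ and with $\epsilon_n=2^{-n}$. The conclusion follows from Remark \ref{rmk:delay}.
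\end{proof}

\begin{rmk}\label{rmk:told}
(i) If each agent is told her row, no exploration is needed. By Theorem \ref{thm:factor}, the game can then be learned if and only if it has a factor equilibrium, whatever the range.

(ii) The form of $h_x$ was used only to recover $j$ from the table of rewards. Theorem \ref{thm:char} holds, with the same proof, for any stationary two-action game of finite range with rewards in a countable set, if factors are understood as factors of the field of these tables.
\end{rmk}

We now give two applications. Let $(\tau_x)$ be i.i.d.\ uniform signs, and consider the nearest-neighbor networks
\[
j(x,y)=j_0(y-x)\,\tau_x\tau_y,\qquad |x-y|=1,
\]
where $j_0:\{\pm e_1,\pm e_2\}\to\{-1,+1\}$ is deterministic. Let $\eta$ be a factor of $j$, and put $s(x)=\tau_x\eta(x)$. Then $s$ is a factor of i.i.d., so every nonzero translation acts ergodically on it. Replacing $\tau$ by $-\tau$ changes neither $j$ nor $\eta$, so $s$ and $-s$ have the same law. In particular $s$ cannot be a.s.\ invariant under a nonzero translation, since $s(O)$ would then be deterministic.

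\begin{prop}
Let $j_0(e_i)=1$ and $j_0(-e_i)=-1$ for $i=1,2$. Then the game has equilibria, but it cannot be learned.
\end{prop}
\begin{proof}
We have $g_x(\tau)=0$ for all $x$, so $\tau$ is an equilibrium. Suppose that $\eta$ is a factor equilibrium, and set $f(x)=s(x+e_1)+s(x+e_2)$. Then
\[
g_x(\eta)=s(x)\big(f(x)-f(x-e_1-e_2)\big).
\]
This is nonnegative and has mean zero by stationarity, so it vanishes. Thus $f$ is invariant under translation by $e_1+e_2$. By ergodicity it is deterministic, and by symmetry it is zero. But then $s$ is invariant under translation by $2(e_1-e_2)$, which is impossible.
\end{proof}

A configuration is \emph{Pareto optimal} if no other configuration gives every agent at least the same reward and some agent a larger one.

\begin{prop}
Let $j_0\equiv1$. Under any admissible fixating strategy, $\sigma_\infty$ is almost surely not Pareto optimal.
\end{prop}
\begin{proof}
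Take $\eta=\sigma_\infty$. The configuration $\tau$ gives everybody the reward $+1$, so $\eta$ is Pareto optimal only if it does the same. This means that, in $s$, every site disagrees with at most one of its four neighbors. By ergodicity this event has probability zero or one. Suppose the latter.

A unit square has an even number of disagreeing edges, and no two of them are adjacent. Hence opposite sides of a square agree or disagree together. The variable $s(x)s(x+e_1)$ is therefore invariant under translation by $e_2$, so it is deterministic and does not depend on $x$. It cannot be $-1$, since every site would then disagree with two neighbors. So $s$ is invariant under translation by $e_1$, a contradiction.
\end{proof}

\section{Links that cannot be discovered}\label{sec:hidden}
It is natural to expect that Theorem \ref{thm:char} survives when long links are rare enough. It does not.

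\begin{thm}\label{thm:hidden}
Let $q:(0,\infty)\to(0,\infty)$ be nonincreasing. There is an asymmetric network on $\Z^2$, with dependent links, such that $D_O\le25$ and
\[
\P(\rho_O>r)\le q(r)\qquad\text{for all }r\ge25,
\]
which has a factor equilibrium and is not learned by any admissible strategy.
\end{thm}

By Remark \ref{rmk:told}, the same game can be learned by agents who know their own links. The network will contain long frustrated cycles. Each of them can come to rest only if two hidden agents take opposite actions, and the search for these agents disturbs a positive fraction of the population at every scale.

\medskip\noindent
\textbf{Geometry.} Partition $\Z^2$ into $5\times5$ \emph{cells}, and group the cells into nested partitions by \emph{$n$-squares} of $2^n\times2^n$ cells, $n\ge1$. The position of this hierarchy is uniformly random, which makes it stationary and ergodic. A cell consists of its \emph{center} and a \emph{rim} of $24$ sites. Its \emph{key} is the rim site at displacement $(1,1)$ from the center.

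Choose integers $m_n\ge n+10$ with $2^{-m_n}\le q(10\cdot2^n)$. An \emph{$n$-band} is a horizontal row of $n$-squares crossing an $m_n$-square. Its \emph{lane} is its row of cells number $2^{n-1}$, counting from $0$. Distinct lanes, of the same or different levels, are disjoint. Group the centers of a lane into consecutive \emph{couples}, numbered from left to right, and order the couples cyclically as $1,3,5,\ldots,6,4,2$.

Each $n$-band makes an independent \emph{draw}. This consists of a uniform couple of its lane and of two independent uniform cells in the $n$-square containing that couple. The draw is \emph{valid} if the two cells are distinct and neither is drawn by a band of lower level. Given the hierarchy, the probability that a given cell is drawn by some band is at most
\begin{equation}\label{eq:drawn}
\sum_{n\ge1}2\cdot2^{-n-m_n}<\frac1{1000}.
\end{equation}

\medskip\noindent
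\textbf{Links.} The links in (a) and (b) are symmetric.
\begin{itemize}
\item[(a)] Any two sites of the same rim are linked with sign $+1$. So are lattice neighbors in different cells, and the two members of a couple.
\item[(b)] A center is linked to its horizontal neighbors with sign $+1$, and to its vertical neighbors with sign $-1$.
\item[(c)] Each member of a couple gives the sign $+1$ to both members of the preceding couple. She gives $+1$ to the left member of the following couple and $-1$ to the right one.
\item[(d)] Suppose that the draw of a band is valid, with couple $C$ and with cells whose keys are $y_1,y_2$. Both members of $C$ give $+1$ to $y_1$ and $-1$ to $y_2$. Both keys give $+1$ to the left member of $C$ and $-1$ to the right one. Moreover, the signs that couple $1$ gives to its predecessor are changed to $-1$.
\end{itemize}
Here ``$x$ gives the sign $a$ to $y$'' means $j(x,y)=a$. Each cell belongs to at most one valid draw. So a rim site has $23$ links within its rim and at most two others, and a center has at most $11$ links.

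Only the links to keys in (d) can be longer than $25$. At level $n$ they have length at most $10\cdot2^n$, and $O$ is an endpoint of one with probability at most $2^{-n-m_n}\le2^{-n}q(10\cdot2^n)$. Summing over the $n$ with $10\cdot2^n>r$ gives the required bound on $\rho_O$.

We shall repeatedly use the following observation. If a rim is unanimous, then all its sites have reward $+1$, whatever happens elsewhere, and it contributes nothing to the field at its center.

\begin{lemma}\label{lem:keys}
In every equilibrium, the two keys of every valid draw have opposite spins. There is a factor equilibrium.
\end{lemma}
\begin{proof}
Let $\sigma$ be an equilibrium. If a rim had a minority of size $1\le b\le11$, a minority site would have $g\le(b-1)-(24-b)+2<0$. If a rim were evenly split, the site at displacement $(-1,-1)$ from the center, which has no links outside the rim, would have $g=-1$. So all rims are unanimous.

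The members $z,w$ of a couple then feel the same field from all other agents. If they disagreed we would have $g_z+g_w=-2$. So they agree, and no couple contributes to the field at its predecessor. If the keys of a valid draw were equal, they would not contribute to the field at its couple either. Every couple of the lane would then have to copy its predecessor, whose weight is $2$ against the weight $1$ of the partner, except for couple $1$, which would have to do the opposite. This is impossible on a cycle.

For the second statement, delete all links of length one. The remaining components are finite. Each is a rim, an isolated center, the centers of a lane with an invalid draw, or the centers of a lane with a valid draw together with the two drawn rims. Each component has an assignment of spins that makes its rims unanimous and gives $g\ge0$ to its centers, when the deleted links are ignored. In the first three cases take all spins $+1$. In the last, give $+1$ to the rim of $y_1$ and $-1$ to the rim of $y_2$. Going round the cycle from couple $1$, give $-1$ to the couples before $C$ and $+1$ to the others. The members of $C$ then have $g=-2+2+1$, and the other centers have $g=3$.

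Choose the lexicographically first such assignment in each component. Rim sites are recognized by their degree, so the result is an equivariant function of $j$. By the observation above, it is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Suppose that an admissible strategy learns the game. Call a cell \emph{quiet} if its rim is unanimous at time $T$ and none of its rim sites flips later. Since rims are unanimous in equilibrium, we can fix $T$ so large that the cell of $O$ is quiet with probability greater than $199/200$. Call a cell \emph{bad} if it is not quiet or is drawn by some band. By (\ref{eq:drawn}), bad cells have density less than $1/100$.

The hierarchy, the draws and $U$ are jointly ergodic, being a factor of the product of an ergodic system and an i.i.d.\ field. The $n$-square of $O$ lies in a box centered at $O$ of at most four times its area. By the ergodic theorem, the fraction of bad cells in this square is at most $1/20$ with probability tending to one.

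Fix $n$, and let $\kappa$ be the draw of the $n$-band containing $O$. Let $\kappa'$ be a second, independent draw for the same band, which is not used in the network. Let $\Phi$ be the measure-preserving map that exchanges $\kappa$ and $\kappa'$. Consider the events
\begin{itemize}
\item[$A$:] the members of the couple of $\kappa$ have equal initial spins and do not ring in $[0,T]$;
\item[$I$:] the cells of $\kappa$ are distinct and are not drawn by any other band;
\item[$B$:] at time $T$ the rims of the cells of $\kappa$ are unanimous, with the same sign.
\end{itemize}
Define $A',I',B'$ in the same way for $\kappa'$. The event $G=A\cap A'\cap I\cap I'$ is invariant under $\Phi$.

\smallskip\noindent
\emph{The two draws cannot be told apart.} Let $\omega\in G$. The networks at $\omega$ and at $\Phi\omega$ differ only in the links between the two couples and their keys. Take the trajectory at $\omega$, and compute the rewards along it in both networks. Up to time $T$ the two couples do not ring, and each contributes zero to the field at its keys. So all rewards received are the same in the two networks. By uniqueness, the trajectories at $\omega$ and $\Phi\omega$ agree on $[0,T]$. Consequently
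\begin{equation}\label{eq:swap1}
\P(G\cap B)=\P(G\cap B'),
\end{equation}
and $G\cap B\cap B'$ is invariant under $\Phi$.

On this last event, let $\theta$ be the first time after $T$ at which a rim site flips in a cell of $\kappa$ or $\kappa'$. By Lemma \ref{lem:keys}, $\theta$ is a.s.\ finite. During $(T,\theta)$ the keys have reward $+1$ in both networks, and each pair of keys contributes zero to the field at its couple. Hence the two trajectories agree up to and including time $\theta$. It follows that the flip at time $\theta$ is as likely to occur in a cell of $\kappa'$ as in a cell of $\kappa$. If $N'$ is the event that some cell of $\kappa'$ is not quiet, we obtain
\begin{equation}\label{eq:swap2}
\P(G\cap B\cap N')\ge\tfrac12\,\P(G\cap B\cap B').
\end{equation}

\smallskip\noindent
\emph{The unused draw is typical.} Let $W$ be the event that at most $1/20$ of the cells in the $n$-square of $\kappa'$ are bad. This square is uniform in the band, so by stationarity $W$ has the same probability as the corresponding event for the $n$-square of $O$. Thus $\P(W)\to1$.

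Let $\mathcal F$ be generated by all the randomness except the choice of the two cells of $\kappa'$ within their square. The trajectory and the events $A,A',I,B,W$ are $\mathcal F$-measurable. On $W$, for $n\ge3$,
\[
\P(N'\mid\mathcal F)\le\frac1{10},\qquad
\P(I'\cap B'\mid\mathcal F)\ge\frac12\Big(\frac{19}{20}\Big)^2-4^{-n}\ge\frac25 .
\]
Put $b_n=\P(A\cap A'\cap I\cap B)$. Then (\ref{eq:swap2}) gives $b_n/10\ge b_n/5-o(1)$, so $b_n\to0$. On the other hand, $\P(I)\ge1/2$ by (\ref{eq:drawn}), and (\ref{eq:swap1}) gives
\[
b_n\ge\P(G\cap B')\ge\frac25\,\P(A\cap A'\cap I)-o(1)
\ge\frac15\Big(\frac{e^{-2T}}2\Big)^2-o(1).
\]
As $T$ does not depend on $n$, this is a contradiction.
\end{proof}

\section{Elimination of losses and fixation on symmetric networks}\label{sec:sym}
On a symmetric network, a flip that helps the agent lowers the energy and a mistaken flip raises it. Without assumptions on the lengths of the links, we have no integrable bound on the number of mistakes. We therefore make each agent pay for her next mistake in advance, by a number of flips that are almost certain to be right.

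Let $s_i=\log(i+1)$. A ring of an agent is \emph{active} if it is her first ring in an interval $[s_i,s_{i+1})$. At other rings she keeps her spin and ignores the reward. Since $\sum_i(s_{i+1}-s_i)^2<\infty$, all but finitely many of her rings are active.

Fix positive integers $N_1,N_2,\ldots$. The strategy $\pi$ of agent $x$ runs through phases $k=1,2,\ldots$. In phase $k$ her window is $\Lambda_k(x)$, and the phase has two parts.
\begin{itemize}
\item \emph{Cautious part.} Suppose that she has made $m-1$ cautious flips so far, counting all phases. At an active ring $t$ she flips if and only if she lost at her previous active ring $t'$ and $t-t'\le2^{-m}$. This part ends when she has made $N_k$ flips in it.
\item \emph{Confident part.} She starts with an empty list of patterns on $\Lambda_k(x)$. At an active ring she looks at the current pattern. If it is not on the list she keeps her spin, and adds the pattern to the list if she loses. If it is on the list she flips. If the reward of this flip is not $+1$, the flip \emph{fails} and phase $k+1$ begins.
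\end{itemize}
The confident part is a variant of the algorithm of \cite{DM}. A decision in $[s_i,s_{i+1})$ uses a window of radius at most $i+1$, and only rewards received before $s_i$. By Remark \ref{rmk:harris}, $\pi$ is admissible for every network.

\begin{thm}\label{thm:sym}
(i) On any network, an agent $x$ who uses $\pi$ a.s.\ loses finitely many times, and her window stays within $\Lambda_{\rho_x}(x)$. This holds for any behavior of the others that does not anticipate her clock.

(ii) If the network is symmetric, $\E D_O<\infty$, and all agents use $\pi$, then
\begin{equation}\label{eq:flips}
\E M_O\le9\,\E D_O+4\sum_{k\ge1}\E\big(D_O-N_k/2\big)_+ .
\end{equation}
If the sum is finite, $\pi$ learns the game. In particular, every symmetric network of finite mean degree is learned by $\pi$ when $N_k$ grows fast enough.
\end{thm}
\begin{proof}
(i) If $k\ge\rho_x$, the pattern on $\Lambda_k(x)$ determines the reward, and no confident flip can fail. So there are at most $\rho_x$ phases. The confident part of phase $k$ contains at most $2^{|\Lambda_k|}+1$ losses at active rings.

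It remains to exclude a cautious part that never ends and contains infinitely many losses. In such a part $m$ is eventually constant. After a loss at a late active ring $t'$, the clock rings in $(t'+2^{-m-1},t'+2^{-m}]$ with conditional probability $1-\exp(-2^{-m-1})$. Since $s_{i+1}-s_i\to0$, the next active ring then occurs within time $2^{-m}$, and she flips. By the conditional Borel--Cantelli lemma, applied for each $m$, infinitely many losses without a further flip have probability zero.

(ii) Write $D=D_O$, and let $X_t$ be the sum of $g_O(\sigma_s)$ over the times $s\le t$ at which $O$ flips. The process $g_O(\sigma_s)$ starts with mean zero. It jumps by $2g_O(\sigma_s)$ when $O$ flips, and by $2j(O,y)\sigma_s(O)\sigma_s(y)$ when $y$ flips. Translate the contribution of each $y$ by $-y$ and use the symmetry of $j$. This shows that the jumps of the second kind, like those of the first, have total mean $2\E X_t$. All sums converge absolutely, as $\E D<\infty$ and the clocks are independent of $j$. Therefore
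\begin{equation}\label{eq:energy}
4\,\E X_t=\E g_O(\sigma_t)\le\E D .
\end{equation}

We now bound $X_t$ from below. Suppose that the $m$-th cautious flip of $O$ occurs at time $s$, and that her previous active ring was $t'$. Let $Z_m$ be the number of agents linked to $O$ that ring in $(t',t'+2^{-m}]$. If there is no $m$-th cautious flip, let $Z_m=0$. Since $g_O(\sigma_{t'})\le-1$, we have
\[
g_O(\sigma_s)\ge1-2Z_m .
\]
Condition on $j$ and on the past up to an active ring $t'$ of $O$. Whether the next active ring is her $m$-th cautious flip then depends only on her own clock, which is independent of the others. Summing over the active rings, for which these events are disjoint, we get $\E Z_m\le2^{-m}\E D$.

Suppose that up to time $t$ agent $O$ makes $a$ cautious flips, $b$ successful confident flips and $f$ failed ones. Each successful flip contributes at least $1$ to $X_t$, and each failed flip at least $-D$. The failed flips end the phases $1,\ldots,f$, so $a\ge N_1+\cdots+N_f\ge f$. Hence
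\[
fD\le\frac a2+\sum_{k\ge1}(D-N_k/2)_+ ,
\]
and
\[
X_t\ge a+b-2\sum_mZ_m-fD
\ge\frac{a+b+f}4-2\sum_mZ_m-\sum_{k\ge1}(D-N_k/2)_+ .
\]
Take expectations, use (\ref{eq:energy}) and let $t\to\infty$. This proves (\ref{eq:flips}).

If the sum is finite, all agents fixate. The limit is an equilibrium, since an agent with $h_x(\sigma_\infty)=-1$ would lose at all late rings, contrary to (i). Finally $\E(D-u)_+\to0$ as $u\to\infty$, so the sum is finite when $N_k$ grows fast enough.
\end{proof}

\begin{rmk}
The single choice $N_k=2^k$ works for all symmetric networks with $\E[D_O\log D_O]<\infty$, so for these no knowledge of the law is needed. It also works whenever $\P(j(O,y)\ne0)\le C|y|^{-\alpha}$ for some $\alpha>2$, with arbitrary dependence between links. Indeed $(D_O-|\Lambda_r|)_+$ is at most the number of links of $O$ longer than $r$, whose mean is of order at most $r^{2-\alpha}$.
\end{rmk}

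\section{Other dimensions}\label{sec:dim}
The definitions of section \ref{sec:model} and the proof of Theorem \ref{thm:sym} apply on every lattice $\Z^d$. The proof of Theorem \ref{thm:factor} used a one-ended spanning tree, and here the dimension matters.

\begin{prop}
(i) On $\Z^d$, $d\ge3$, Theorems \ref{thm:factor} and \ref{thm:char} hold with the tail bounds on $M_O$ replaced by $M_O<\infty$ a.s.

(ii) On $\Z$ there are a nearest-neighbor network $j$ and a factor $\eta$ of it such that no fixating strategy with uniformly bounded windows gives $(j,\sigma_\infty)$ the law of $(j,\eta)$.
\end{prop}
\begin{proof}
(i) Define parents, labels and reports as before. Each plane parallel to $e_1,e_2$ now carries its own tree. Let $S_k=\{v:H(v)\ge k\}$. By Lemma \ref{lem:tree}, its intersection with each plane is connected. For $i\ge3$, the event that $v$ and $v+e_i$ both lie in $S_k$ has positive probability and depends on finitely many parents. It therefore occurs somewhere in each pair of adjacent planes, and $S_k$ is a.s.\ connected.

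Note that $p^k(y)\in S_k$ for all $y$. Choose an increasing integer-valued function $f$ such that, with probability at least $1-2^{-k}$, the site $p^k(O)$ is joined to every $p^k(y)$, $y\in\Lambda_k$, by a path in $S_k$ of length at most $f(k)$.

Regard the reports, now sent without proposals, as round $0$ of an exchange. Agent $v$ takes part in rounds $1,\ldots,f(H(v))$. In round $i$ she waits for the messages of round $i-1$ from those lattice neighbors that take part in it, and then sends all the reports she has collected. She knows who these neighbors are, since reports reveal heights. By induction on $i$, she completes each of her rounds in finite time.

By the Borel--Cantelli lemma, for all large $k$ the agent $p^k(O)$ ends up knowing $\xi_y$ and $k$ digits of $V_y$ for every $y\in\Lambda_k$. Thus (\ref{eq:guess}) holds if the guesses are formed from the collected reports. The proposals are then sent in separate messages, and the rest of both proofs is unchanged.

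(ii) Let $J_x=j(x,x+1)=j(x+1,x)$ be i.i.d.\ uniform signs. Let $L_x$ be the length of the run of $+1$'s starting at $x$, and put $\eta(x)=J_{x-3^{L_x}}$. Almost surely $L_x\ge0.9\log_2x$ for infinitely many $x\ge1$, so the indices $x-3^{L_x}$, $x\ge1$, are unbounded below. Hence, given $U$ and $(J_x)_{x\ge0}$, the law of $(\eta(x))_{x\ge1}$ has no atoms.

Now take a fixating strategy with windows of radius at most $r$, where $r\ge1$. Given $U$ and $(J_x)_{x\ge0}$, the trajectories of the agents $x\ge1$ are determined by those of the agents $-r<x\le0$. Each of the latter is specified by a finite set of ring times, so there are only countably many possibilities. The conditional law of $(\sigma_\infty(x))_{x\ge1}$ is therefore purely atomic. But $\eta$ is a function of $j$, so equality of the joint laws would force $\sigma_\infty=\eta$ a.s.
\end{proof}

\begin{rmk}
We do not know whether the characterization in Theorem \ref{thm:char} holds for asymmetric networks of unbounded range with independent links and signs. Nor do we know whether every learnable game of finite range can be learned by a strategy with the guarantee of Theorem \ref{thm:sym}(i).
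\end{rmk}

\begin{thebibliography}{99}\small

\bibitem{B} Y.~Babichenko, Completely uncoupled dynamics and Nash equilibria, \emph{Games Econom. Behav.} 76 (2012).

\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz and L.-Y.~Tan, Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs, \emph{Stochastic Process. Appl.} 126 (2016).

\bibitem{BS} J.~van den Berg and J.~E.~Steif, On the existence and nonexistence of finitary codings for a class of random fields, \emph{Ann. Probab.} 27 (1999).

\bibitem{CT} C.~T.~Conley and O.~Tamuz, Unfriendly colorings of graphs with finite average degree, arXiv:1903.05268.

\bibitem{DM} E.~De Santis and C.~Marinelli, A class of stochastic games with infinitely many interacting agents related to Glauber dynamics on random graphs, \emph{J. Phys. A} 40 (2007).

\bibitem{GR} J.~Greb\'{\i}k and V.~Rozho\v{n}, Local problems on grids from the perspective of distributed algorithms, finitary factors, and descriptive combinatorics, arXiv:2103.08394.

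\bibitem{HJL} O.~H\"aggstr\"om, J.~Jonasson and R.~Lyons, Coupling and Bernoullicity in random-cluster and Potts models, \emph{Bernoulli} 8 (2002).

\bibitem{HMa} S.~Hart and Y.~Mansour, How long to equilibrium? The communication complexity of uncoupled equilibrium procedures, \emph{Games Econom. Behav.} 69 (2010).

\bibitem{HM} S.~Hart and A.~Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, \emph{Games Econom. Behav.} 57 (2006).

\bibitem{HL} Z.~Hellman and Y.~J.~Levy, Measurable selection for purely atomic games, \emph{Econometrica} 87 (2019).

\bibitem{HP} A.~E.~Holroyd and Y.~Peres, Trees and matchings from point processes, \emph{Electron. Comm. Probab.} 8 (2003).

\bibitem{HRT} T.~Hutchcroft, O.~Rospuskova and O.~Tamuz, Local coordination and the geometry of social networks, arXiv:2602.12571.

\bibitem{NNS} S.~Nanda, C.~M.~Newman and D.~L.~Stein, Dynamics of Ising spin systems at zero temperature, in \emph{On Dobrushin's Way}, Amer. Math. Soc., 2000.

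\bibitem{PG} J.~de J.~Pelayo-G\'omez, Unfriendly partitions of locally finite Borel graphs, arXiv:2609.11919.

\bibitem{Sc} A.~E.~Scheidegger, A stochastic model for drainage patterns into an intramontane trench, \emph{Bull. Int. Assoc. Sci. Hydrol.} 12 (1967).

\bibitem{Si} R.~S.~Simon, Games of incomplete information, ergodic theory, and the measurability of equilibria, \emph{Israel J. Math.} 138 (2003).

\bibitem{Y} H.~P.~Young, Learning by trial and error, \emph{Games Econom. Behav.} 65 (2009).

\end{thebibliography}

\end{document}
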